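# A SHORT PROOF THAT SOME MULTIOBJECTIVE DUALS HAVE THE SAME MAXIMAL ELEMENTS

Claude

*Autonomous unpublished manuscript*

Boţ and Wanka attached the duals $(D_1)$, $(D_\alpha)$ and $(D_{FL})$ to a cone-constrained multiobjective problem with $m$ proper objective functions. They proved that the image sets of these duals have the same maximal elements in $\mathbb{R}^m$. We give a short, self-contained proof of this theorem. One inequality and one substitution show that maximality in each image set is equivalent to the same scalar condition. Neither convexity nor a constraint qualification is assumed.

The inclusions between the real parts of the image sets follow as a by-product, and an example shows that they can be strict.

**Keywords:** Multiobjective duality; Conjugate functions; Pareto-efficiency; Maximal elements

**Mathematics Subject Classification:** 49N15, 90C29, 90C46

## 1 Introduction

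In [1], Boţ and Wanka studied six duals of a multiobjective optimization problem. Among them are a finite-dimensional version of the dual of Jahn [2] and a family $(D_\alpha)$, $\alpha\in\mathcal F$, which contains their earlier dual from [3]. Their main result (Theorems 5.3 and 5.4 of [1]) states that the image sets of three of the duals satisfy

$$\operatorname{vmax}D_1=\operatorname{vmax}D_\alpha=\operatorname{vmax}D_{FL}\qquad\text{for every }\alpha\in\mathcal F. \tag{1.1}$$

The comparison was continued in [4]. Related ones were made for fractional problems in [5], for Fenchel-type duals in [6] and for linear problems in [7]. The monograph [8] treats the subject systematically.

The proof in [1] compares the duals in pairs. It converts the variables of $(D_1)$ into those of $(D_\alpha)$, with a case distinction for infinite conjugates. It then converts those of $(D_\alpha)$ into those of $(D_{FL})$, and those of $(D_{FL})$ back into those of $(D_1)$. Four inclusions between the sets of maximal elements are then checked by contradiction. This last stage can be shortened by the classical fact that $Y$ and $Y-\mathbb{R}^m_+$ have the same maximal elements (cf. [9]), but the three conversions remain.

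We compute the maximal elements instead. To a point $y$ and a triple $w$ of scalar dual variables we attach a gap $\delta(y,w)$, and we show that $y$ is maximal in any one of the image sets exactly when $\max_w\delta(y,w)=0$. The argument is carried out once for all the duals and needs no prior comparison of their image sets.

Several ingredients are borrowed. The estimate in Lemma 3.1(a) is that of [1, Proposition 5.2], and the splitting $q_j=\alpha_j(\lambda)q$ occurs in the proof of [1, Theorem 3.4]. Raising a point to a hyperplane in order to disprove its maximality is a device from the proofs of [1, Theorem 5.3] and [7, Theorem 4]. Testing efficiency along a direction of the ordering cone is familiar from the scalarization of Pascoletti and Serafini [10]. Our contribution is to raise the point along $\alpha(\lambda)$ by an explicit formula, and to replace the pairwise comparisons by the resulting scalar test.

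Section 2 recalls the duals, Section 3 contains the whole proof of (1.1), and Section 4 deals with the image sets themselves.

Throughout, the primal problem is

$$(P)\qquad \operatorname*{v-min}_{x\in\mathcal A}\ (f_1(x),\dots,f_m(x))^T,\qquad \mathcal A=\{x\in\mathbb{R}^n: g(x)\in-K\}.$$

The functions $f_i:\mathbb{R}^n\to\overline{\mathbb{R}}$ are proper and $g:\mathbb{R}^n\to\mathbb{R}^k$ is arbitrary. The set $K\subseteq\mathbb{R}^k$ is a closed convex cone with nonempty interior, and $K^*$ is its dual cone. The conjugate of a function $F$ is $F^*(p)=\sup_{x\in\mathbb{R}^n}\{p^Tx-F(x)\}$. We write $z\geqq y$ if $z_j\ge y_j$ for all $j$.

**DEFINITION 1.1** For $D\subseteq(\mathbb{R}\cup\{-\infty\})^m$, the set $\operatorname{vmax}D$ consists of those $y\in D\cap\mathbb{R}^m$ for which no $z\in D$ satisfies $z\geqq y$ and $z\ne y$.

As in [1], maximal elements are thus real vectors (see also Remark 4.1). Any $z\in D$ with $z\geqq y\in\mathbb{R}^m$ is real as well.

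## 2 The multiobjective duals $(D_1)$, $(D_\alpha)$, $\alpha\in\mathcal F$, and $(D_{FL})$

In all three problems, $p=(p_1,\dots,p_m)$ ranges over $(\mathbb{R}^n)^m$ and $\lambda$ over $\operatorname{int}\mathbb{R}^m_+$. We abbreviate

$$u=\sum_{i=1}^m\lambda_ip_i,\qquad |\lambda|=\sum_{i=1}^m\lambda_i .$$

Let $\mathcal F$ be the set of maps $\alpha:\operatorname{int}\mathbb{R}^m_+\to\mathbb{R}^m_+$ with $\lambda^T\alpha(\lambda)=1$ for all $\lambda$. In particular, $\alpha(\lambda)\neq0$.

The problem $(D_1)$ is the vector maximization of $h^1$, where

$$h^1_j(p,q,\lambda,t)=-f_j^*(p_j)-(q^Tg)^*\left(-\frac{u}{|\lambda|}\right)+t_j,\qquad j=1,\dots,m,$$

subject to $q\in K^*$, $t\in\mathbb{R}^m$ and $\lambda^Tt=0$.

For $\alpha\in\mathcal F$, the problem $(D_\alpha)$ is the vector maximization of $h^\alpha$, where

$$h^\alpha_j(p,\tilde q,\lambda,t)=-f_j^*(p_j)-(q_j^Tg)^*(-\alpha_j(\lambda)u)+t_j,\qquad j=1,\dots,m,$$

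subject to $\tilde q=(q_1,\dots,q_m)\in(\mathbb{R}^k)^m$, $\sum_j\lambda_jq_j\in K^*$, $t\in\mathbb{R}^m$ and $\lambda^Tt=0$.

Thus $(D_1)$ is the problem $(D_{\alpha^0})$ restricted to $q_1=\dots=q_m$, where

$$\alpha^0(\lambda)=\frac1{|\lambda|}(1,\dots,1)^T.$$

Finally, let $W$ be the set of triples $w=(p,q,\lambda)$ with $q\in K^*$. For $y\in\mathbb{R}^m$ and $w\in W$ put

$$\delta(y,w)=-\sum_{j=1}^m\lambda_jf_j^*(p_j)-(q^Tg)^*(-u)-\lambda^Ty. \tag{2.1}$$

The problem $(D_{FL})$ is the vector maximization of $y\in\mathbb{R}^m$ subject to $w\in W$ and $\delta(y,w)\ge0$.

The sets of feasible objective values of the three problems, called their image sets, are denoted by $D_1$, $D_\alpha$ and $D_{FL}$. Every function conjugated above is proper, so no conjugate equals $-\infty$. Hence $h^1_j$, $h^\alpha_j$ and $\delta$ are well defined, with values in $\mathbb{R}\cup\{-\infty\}$.

## 3 The maximal elements of the image sets

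In this section $D$ is any one of the sets $D_1$, $D_\alpha$, $D_{FL}$. If $D$ is $D_1$ or $D_{FL}$, we take $\alpha=\alpha^0$.

**LEMMA 3.1**

*(a) For every $z\in D\cap\mathbb{R}^m$ there is $w\in W$ with $\delta(z,w)\ge0$.*

*(b) If $y\in\mathbb{R}^m$, $w=(p,q,\lambda)\in W$ and $s:=\delta(y,w)\ge0$, then $y+s\,\alpha(\lambda)\in D$.*

**Proof** For $D_{FL}$, (a) is the definition, and (b) holds because $\delta(y+s\alpha(\lambda),w)=s-s=0$. We treat $D_\alpha$ and $D_1$ together and write $\alpha_j$ for $\alpha_j(\lambda)$.

(a) Let $z=h^\alpha(p,\tilde q,\lambda,t)$ with feasible arguments, and put $q=\sum_j\lambda_jq_j\in K^*$. A sum of suprema is at least the supremum of the sum, and $\sum_j\lambda_j\alpha_j=1$. Therefore

$$\sum_{j=1}^m\lambda_j(q_j^Tg)^*(-\alpha_ju)\ \ge\ \sup_{x\in\mathbb{R}^n}\{-u^Tx-q^Tg(x)\}=(q^Tg)^*(-u).$$

Since $\lambda^Tt=0$, this is the inequality $\delta(z,(p,q,\lambda))\ge0$.

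(b) As $s\ge0$, the numbers $c=(q^Tg)^*(-u)$ and $v_j=y_j+f_j^*(p_j)$ are finite, and $s=-c-\lambda^Tv$. Choose

$$q_j=\alpha_jq,\qquad t=v-(\lambda^Tv)\,\alpha(\lambda).$$

This choice is feasible: $\sum_j\lambda_jq_j=q$, $\lambda^Tt=0$, and the $q_j$ coincide when $\alpha=\alpha^0$. Since $\alpha_j\ge0$, we have $(q_j^Tg)^*(-\alpha_ju)=\alpha_jc$, and so

$$h_j^\alpha(p,\tilde q,\lambda,t)=-f_j^*(p_j)-\alpha_jc+v_j-\alpha_j\lambda^Tv=y_j+s\alpha_j. \qquad\square$$

**THEOREM 3.2** *For every $\alpha\in\mathcal F$,*

$$\operatorname{vmax}D_1=\operatorname{vmax}D_\alpha=\operatorname{vmax}D_{FL}=\Big\{y\in\mathbb{R}^m:\ \max_{w\in W}\delta(y,w)=0\Big\},$$

*where "max" means that the value is attained.*

**Proof** Let $y\in\operatorname{vmax}D$. By Lemma 3.1(a), some $w$ has $\delta(y,w)\ge0$. No $w$ has $\delta(y,w)>0$, because Lemma 3.1(b) would then give a point of $D$ above $y$ and different from it. Hence $\max_w\delta(y,w)=0$.

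Conversely, let $\max_w\delta(y,w)=0$. Lemma 3.1(b) with $s=0$ gives $y\in D$. If $z\in D$ and $z\geqq y$, then Lemma 3.1(a) provides $w=(p,q,\lambda)\in W$ with

$$0\le\delta(z,w)=\delta(y,w)-\lambda^T(z-y)\le-\lambda^T(z-y).$$

All components of $\lambda$ are positive, so $z=y$. Thus $y\in\operatorname{vmax}D$. $\square$

## 4 The relations between the image sets

The inclusions from which [1] derives (1.1), numbered (5.3) there, can now be read off from Lemma 3.1.

**PROPOSITION 4.1** *For every $\alpha\in\mathcal F$,*

$$D_1\cap\mathbb{R}^m\subseteq D_\alpha\cap\mathbb{R}^m\subseteq D_{FL}.$$

**Proof** The second inclusion is Lemma 3.1(a). For the first, let $y=h^1(p,q,\lambda,t)\in\mathbb{R}^m$ with feasible arguments. Since

$$(|\lambda|\,q^Tg)^*(-u)=|\lambda|\,(q^Tg)^*(-u/|\lambda|),$$

the triple $w=(p,|\lambda|q,\lambda)\in W$ satisfies $\delta(y,w)=0$. Lemma 3.1(b) gives $y\in D_\alpha$. $\square$

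The next example, modelled on Examples 5.2 and 5.3 of [1], shows that either inclusion can be strict, whatever $\alpha$ is.

*Example 4.1* Take $m=2$, $n=k=1$, $f_1=f_2=0$ and $K=\mathbb{R}$, so that $K^*=\{0\}$. Let $y=(-1,-1)^T$. A real objective value requires $p=0$. Every real point of $D_1$ is therefore a vector $t$ with $\lambda^Tt=0$ for some $\lambda\in\operatorname{int}\mathbb{R}^2_+$, and so $y\notin D_1$. On the other hand, $y\in D_{FL}$, as one sees with $p=0$, $q=0$ and $\lambda=(1,1)^T$.

If $g=0$, the real points of $D_\alpha$ are also of the form $t$ with $\lambda^Tt=0$. Hence $y\in D_{FL}\setminus D_\alpha$.

If $g(x)=\sin x$, then $p=0$, $\tilde q=(1,-1)$, $\lambda=(1,1)^T$ and $t=0$ are feasible for $(D_\alpha)$ and give the value $y$. Hence $y\in D_\alpha\setminus D_1$.

*Remark 4.1*

(a) Restricting maximal elements to $\mathbb{R}^m$ removes only a degenerate case. Suppose that a point of $D_1$ or $D_\alpha$ has a finite $i$-th coordinate and $j$-th coordinate $-\infty$. Adding $1/\lambda_i$ to $t_i$ and subtracting $1/\lambda_j$ from $t_j$ preserves feasibility and improves the point, so it is not maximal in the extended order either. The point $(-\infty,\dots,-\infty)^T$ is maximal in that order only if it is the sole element of the image set. This happens, for instance, when $f_i(x)=-\|x\|^2$ for all $i$. Then $D_{FL}$ is empty, so the convention is needed for (1.1).

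(b) Proposition 5.1 of [1] asserts $D_1\subseteq D_\alpha$ without the intersection with $\mathbb{R}^m$. This can fail when $\alpha$ has a zero component. Take $m=2$, $n=k=1$, $K=\mathbb{R}_+$, $f_1(x)=f_2(x)=x^2$, $g=-1$ and $\alpha(\lambda)=(1/\lambda_1,0)^T$. Any choice with $u\ne0$ shows that $(-\infty,-\infty)^T\in D_1$, whereas $h_2^\alpha=-p_2^2/4-q_2+t_2$ is always finite. Neither (1.1) nor Proposition 4.1 is affected.
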